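# Narrow Quadratic Networks Can Have No Infinite-Depth Newton–Schulz Limit and No Threshold for Saddle Bypass

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon approximates the polar factor of a matrix gradient by $K$ Newton–Schulz iterations, and one expects training to stop depending on $K$ once $K$ is large. We test this expectation in the continuous-time quadratic network of Long (2026), where small Gaussian initialization selects one path for each depth $K$. The answer depends on the width. With at least as many neurons as inputs, the paths converge geometrically in $K$ for as long as they keep full rank. For every smaller width, down to two neurons, there is an open set of tasks on which they keep full rank and do not converge. After a finite time they oscillate in $K$, with an explicit phase and an amplitude that does not decay. The oscillation can decide where the path ends. We construct a task on which, among any 23 consecutive large depths, at least ten bypass the first gradient-flow saddle and at least ten are captured by it.

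## 1 Introduction

Muon orthogonalizes its updates with a few Newton–Schulz iterations (Jordan et al., 2024). The iteration converges to the polar factor (Björck and Bowie, 1971), which is the steepest-descent direction for the spectral norm (Bernstein and Newhouse, 2024). The number of iterations, called the spectral depth, is therefore usually treated as an accuracy parameter.

Long (2026) showed that depth also has a qualitative effect in two-layer quadratic networks. Small Gaussian initialization selects a deterministic path at each depth, and this path may bypass the first saddle approached by gradient flow. Under a residual-inertia condition, every sufficiently large depth gives bypass. All of these statements are proved at fixed depth, with constants that depend on it. We ask whether the depth eventually stops mattering. Do the selected paths converge as $K\to\infty$? If the inertia condition fails, is bypass at least eventually true or eventually false?

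Earlier comparisons with the polar update suggest positive answers. Kim and Oh (2026) prove stationarity bounds that approach those of exact orthogonalization doubly exponentially in the depth. Liu et al. (2026) prove that a smoothed polar flow converges to the exact one on intervals where the singular values of the gradient stay away from zero. Kang et al. (2026) identify a limiting trajectory for smoothed orthogonalization in low-rank factorization. Differences caused by a fixed inexact iteration are studied by Gonon et al. (2026), Shulgin et al. (2026), and Li and Tsuchiya (2026). We know of no earlier example in which Newton–Schulz trajectories fail to converge in the depth.

Both questions have negative answers. At full width we prove convergence with no condition on the singular values of the gradient. In a narrow network, however, the path can slide along the set of rank-deficient gradients to a point where that set stops attracting. It then leaves in a zigzag whose legs grow geometrically. The first leg has length of order $\sqrt{K(2/3)^K}$, so raising the depth shifts the zigzag in logarithmic time without reducing its later size.

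Such a point is an analogue of the invisible two-fold of piecewise smooth dynamics (Teixeira, 1990), and the local picture comes from that literature. Simpson and Jeffrey (2016) studied the sensitivity of the outgoing phase. Kristiansen and Hogan (2019) showed that smoothing selects a single orbit at a different type of two-fold. Drivas and Mailybaev (2021) found subsequence-dependent limits for regularized self-similar singularities. The use of Hermite's equation is standard at folded nodes (Szmolyan and Wechselberger, 2001). Our singular set has codimension at least two, so we prove the passage estimate that we need. Our contribution is to show that this singularity occurs in Newton–Schulz training, that small initialization reaches it robustly, that full width excludes its effect, and that it can decide bypass.

Section 2 states the results. Section 3 treats the entrance and full width, and Section 4 describes the passage. Section 5 constructs the narrow tasks, Section 6 converts the phase into an endpoint, and Section 7 discusses scope. The appendices contain the local proofs.

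**Notations.** Matrix norms are Frobenius norms, except for the operator norm $\|\cdot\|_{\rm op}$ and the nuclear norm $\|\cdot\|_*$. We write $E_{ij}$ for matrix units and $\partial_YF$ for the derivative of $F$ in direction $Y$. The symbol $c_1$ denotes a positive constant that may change between occurrences. No constant depends on $K$.

## 2 Main Results

### 2.1 Empirical quadratic learning

Fix $m\ge2$ and $r\ge3$, and put $q=\min\{m,r\}$. Let $\mathbb E$ denote summation over $n$ samples $(x,y)\in\mathbb R^r\times\mathbb R$ with positive weights $\pi$. Weights add no generality, because replacing $(x,y)$ by $((n\pi)^{1/4}x,(n\pi)^{1/2}y)$ makes them all $1/n$.

For $W\in\mathbb R^{m\times r}$ and $M=W^\top W$, the loss $\frac12\mathbb E(y-x^\top Mx)^2$ equals, up to a constant,
$$
f(W)=\Phi(M)=-\langle C,M\rangle+\tfrac12\langle M,\mathcal L(M)\rangle,\qquad
C=\mathbb E\,yxx^\top,\quad \mathcal L(M)=\mathbb E\,(x^\top Mx)xx^\top .
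$$
The residual is $R(M)=C-\mathcal L(M)$, and $G=-\nabla f=2WR$.

A *task* is a pair $\mathsf T=(C,\mathcal L)$ with $C$ symmetric and $\mathcal L$ of this form. It is *regular* if $\mathcal L$ is positive definite and $C$ has distinct positive eigenvalues $\lambda_1>\dots>\lambda_r$, with unit eigenvectors $v_l$. Every regular task is realized by the labels $y=x^\top\mathcal L^{-1}(C)x$.

### 2.2 Finite spectral depth and the selected path

Let $p_K$ be the $K$-fold composition of $p_1(s)=(3s-s^3)/2$, and put $a_K=(3/2)^K$. The map $P_K$ applies $p_K$ to singular values. For $b>1$, $c_\eta>0$, and a standard Gaussian matrix $U$, training follows
$$
\dot W=P_K\!\left(\frac{G}{\|G\|+c_\eta\varepsilon}\right),\qquad W(0)=\operatorname{diag}(\varepsilon,\varepsilon^b,\dots,\varepsilon^b)U .
$$
Write $M_K^\varepsilon(t)$ for its predictor. Let $M_1$ be the endpoint of the rank-one gradient-flow trajectory that leaves the origin along $v_1$ (Li et al., 2021).

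Depth $K$ gives *bypass* if, for almost every $U$,
$$
\liminf_{\varepsilon\downarrow0}\inf_t\|M_K^\varepsilon(t)-M_1\|>0,\qquad
\limsup_{\varepsilon\downarrow0}\inf_t\Phi(M_K^\varepsilon(t))<\Phi(M_1).
$$
It gives *capture* if $\inf_t\|M_K^\varepsilon(t)-M_1\|\to0$ for almost every $U$.

We use three results from Sections 2–5 of Long (2026). They hold for a regular task and every $K$ above an explicit cutoff $K_{\rm cap}(b)$.

**(L1)** The equation
$$
\dot W=P_K(G/\|G\|)\tag{1}
$$
has a rank-$q$ solution $W_K$ with $W_K(t)/t\to Q_K$ as $t\downarrow0$, where
$$
Q_K^\top Q_K=\sum_{l\le q}q_l^2v_lv_l^\top,\qquad q_l=p_K(\lambda_lq_l/\|Q_KC\|)>0 .
$$
It is unique up to a constant left orthogonal factor. Its predictor $M_K=W_K^\top W_K$ is the almost-sure limit of $M_K^\varepsilon$ at small positive times, and is the same for all widths $m\ge r$.

**(L2)** This solution converges to a stationary factor, whose predictor is denoted by $M_{s,K}$.

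**(L3)** If $M_{s,K}=M_1$, depth $K$ gives capture. If $\lambda_{\max}(R(M_1))>0$ and $\Phi(M_{s,K})<\Phi(M_1)$, it gives bypass.

We call $M_K$ the *selected path*, and hold it constant after it reaches $M_{s,K}$. By continuous dependence, $M_K^\varepsilon(t)\to M_K(t)$ at every positive time before that moment.

### 2.3 The depth limit and the bypass set

The selected paths *keep full rank on $[0,T]$* if the $q$th largest eigenvalue of $M_K(t)$ is at least $c_1t^2$ for all $t\le T$ and all large $K$.

**Theorem 1 (Convergence at full width).** *Let $m\ge r$ and let the task be regular. If the selected paths keep full rank on $[0,T]$, there is a path $M_\infty$ with*
$$
\sup_{t\le T}\|M_K(t)-M_\infty(t)\|=O\big((2/3)^{K/2}\big).
$$

The width hypothesis cannot be relaxed in any dimension.

**Theorem 2 (No depth limit below full width).** *For every $2\le m<r$ there is a nonempty open set of regular tasks with the following property. Each has numbers $t_f,t_*>0$ and $\mu>1$, matrices $N_0$ and $N_1\ne0$, and a nonconstant Lipschitz function $\mathcal Z$ of period one, such that:*

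1. *The selected paths keep full rank on $[0,t_f+t_*]$, and they converge uniformly on $[0,t_f]$ to a path $M_\infty$.*
2. *For $0<t\le t_*$,*
$$
\limsup_{K\to\infty}\big\|M_K(t_f+t)-M_\infty(t_f)-tN_0-t\,\mathcal Z(\Theta_K+\log_\mu t)N_1\big\|=O(t^{3/2}),\tag{2}
$$
*where*
$$
\Theta_K=\frac{K\log(3/2)-\log K}{2\log\mu}.
$$

*In particular, for every sufficiently small $t>0$, the sequence $M_K(t_f+t)$ has no limit.*

**Theorem 3 (Bypass and capture alternate forever).** *There is a regular task with $m=3$, $r=5$, and $\lambda_{\max}(R(M_1))>0$, together with a stationary predictor $M_2$ satisfying $\Phi(M_2)<\Phi(M_1)$, for which the following holds. Among any 23 consecutive sufficiently large depths, at least ten have $M_{s,K}=M_1$ and at least ten have $M_{s,K}=M_2$. For every $b>1$ and $c_\eta>0$, above $K_{\rm cap}(b)$, the former give capture and the latter give bypass.*

Thus the inertia condition cannot be dropped from Long's eventual-depth theorem. Without it, the set of bypassing depths need be neither finite nor cofinite.

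## 3 Uniform Entrance and Convergence at Full Width

### 3.1 One profile for all depths

All the polynomials $p_K$ are expressed through one function, the Koenigs linearizer of $p_1$.

**Lemma 4 (Scalar profile).** *There is an odd analytic diffeomorphism $\Psi:\mathbb R\to(-1,1)$, concave on $[0,\infty)$, such that*
$$
\Psi'(0)=1,\qquad p_K(s)=\Psi(a_K\Psi^{-1}(s)),\qquad 1-\Psi(z)=O(z^{-2})\quad(z>0).
$$
*Hence $1-p_K(s)=O((a_Ks)^{-2})$ for $0<s\le1$, and $P=P_K(G/\|G\|)$ satisfies*
$$
\|P\|_{\rm op}\le1,\qquad\langle G,P\rangle\ge\|G\|_*-O(\|G\|/a_K).\tag{3}
$$

The next lemma makes the entrance (L1) uniform in the depth. Depth $\infty$ refers to a solution of $\dot W=\operatorname{polar}(G)$ with $W^\top W/t^2\to\sum_{l\le m}v_lv_l^\top$.

**Lemma 5 (Uniform entrance).** *Let $m\le r$, and fix a task whose matrix $C$ has distinct positive eigenvalues. There is $t_0>0$ such that the following holds for nearby tasks $\mathsf T,\mathsf T'$ and large depths $K\le K'\le\infty$. Their paths keep full rank on $[0,t_0]$, and on that interval*
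$$
\|M_K(t)-M'_{K'}(t)\|=O(t^2)\big(a_K^{-1}+\|\mathsf T-\mathsf T'\|\big).
$$

### 3.2 A comparison of predictors

**Proof (of Theorem 1).** By (L1) we may take $m=r$. Let $M,M'$ be the paths at large depths $K\le K'$, with residuals $R,R'$. By Lemma 5 it suffices to compare them on $[t_0,T]$, where they are uniformly positive definite.

The predictor velocity does not depend on the choice of factor. We may therefore write $\dot M=W^\top P+P^\top W$ with $W=M^{1/2}$, and similarly for $M'$. Inequality (3) remains true, with $P=0$, after a path has stopped.

Put $\Delta=M-M'$, so that $\mathcal L(\Delta)=R'-R$. By (3),
$$
\begin{aligned}
\tfrac14\tfrac{d}{dt}\langle\Delta,\mathcal L(\Delta)\rangle
&=\langle W(R'-R),P\rangle-\langle W'(R'-R),P'\rangle\\
&\le\|WR'\|_*-\|WR\|_*-\|W'R'\|_*+\|W'R\|_*+O(a_K^{-1}).
\end{aligned}
$$
For fixed symmetric $R$, the rank of $WR$ is constant on invertible matrices $W$. Hence $W\mapsto\|WR\|_*$ is smooth there, with gradient $(WR^2W^\top)^{1/2}W^{-\top}$. This gradient is Lipschitz in $R$, by the inequality
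$$
\|(XX^\top)^{1/2}-(YY^\top)^{1/2}\|\le\sqrt2\,\|X-Y\|
$$
of Araki and Yamagami (1981).

Integrate along the segment from $W'$ to $W$, which is uniformly positive definite. The four nuclear norms then sum to $O(\|W-W'\|\,\|R-R'\|)=O(\|\Delta\|^2)$. Since $\mathcal L$ is positive definite, Gronwall's inequality gives $\|\Delta\|^2=O(a_K^{-1})$. ∎

## 4 Passage Through a Funnel Point

### 4.1 Equations near a rank-deficient gradient

Let $m<r$, suppose $G(W_\circ)$ has rank $m-1$, and put $d=r-m+1$. For $W$ near $W_\circ$, let $u$ be a unit eigenvector for the smallest eigenvalue of $GG^\top$. Let $V$ be the polar factor of the rank-$(m-1)$ matrix $(I-uu^\top)G$, and let $J\in\mathbb R^{r\times d}$ be an orthonormal frame of the kernel of that matrix. These objects can be chosen smooth in $W$ and in the task.

Define an isometry $Z:\mathbb R^d\to\mathbb R^{m\times r}$ by $Zs=u(Js)^\top$, and put
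$$
\xi=Z^*G,\qquad A=Z^*(\nabla^2f)Z,\qquad B=-Z^*(\nabla^2f)V .
$$
The smallest singular value of $G$ is $|\xi|$. The function $g=|\xi|/\Psi^{-1}(|\xi|/\|G\|)$ is smooth and positive. With the convex potential $\mathcal E(\Xi)=\int_0^{|\Xi|}\Psi$, Lemma 4 turns (1) into
$$
\dot W=V+Z\psi+O(a_K^{-2}),\qquad \psi=\nabla\mathcal E(a_K\xi/g),\qquad
\dot\xi=B-A\psi+O(|\xi|+a_K^{-2}).\tag{4}
$$
For the last equation, differentiate $\xi=J^\top G^\top u$. The terms containing $\dot J$ and $\dot u$ are $O(|\xi|)$, because $G^\top u=J\xi$ and $GJ=u\xi^\top$.

Where $A\succ0$ and $|A^{-1}B|<1$, the path slides along $\xi=0$ with $\psi\approx A^{-1}B$. We study points where $A$ loses definiteness.

Suppose $A(W_\circ)\succeq0$ has a one-dimensional kernel. Choose $J$ so that $A=\operatorname{diag}(A_1,A_2)$ near $W_\circ$, with $A_1$ scalar and $A_2\succ0$. Split $\xi,\psi,B,Z$ in the same way, and put $\bar V=V+Z_2A_2^{-1}B_2$.

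**Definition 6 (Funnel point).** Such a point $W_\circ$ is a *funnel point* if, at $W_\circ$,
$$
A_1=B_1=\partial_{Z_1}A_1=\partial_{\bar V}B_1=0,\qquad |A_2^{-1}B_2|<1,
$$
and the numbers $\alpha_\circ=-\partial_{\bar V}A_1$ and $\beta_\circ=-\partial_{Z_1}B_1$ satisfy $0<\alpha_\circ<\beta_\circ<2\alpha_\circ$.

### 4.2 A normal form

The equalities in Definition 6 are imposed on one reference task only. The following lemma covers all nearby tasks.

**Lemma 7 (Normal form).** *Near a funnel point and its task there are smooth functions*
$$
\theta=-A_1+O(|\xi|),\qquad \widetilde B=B_1+O(|\xi|),\qquad \mathsf p=(\alpha,\alpha',\beta,s_1,s_2,\mathsf A),
$$
*where $\mathsf p$ equals $\mathsf p_\circ=(\alpha_\circ,0,\beta_\circ,0,A_2^{-1}B_2,A_2)$ at the funnel point. For large $K$, solutions in this neighborhood satisfy $\alpha_\circ/2\le\dot\theta\le2\alpha_\circ$.*

*Suppose $\theta$ vanishes at time $t_K$, and take this time as the origin. Freeze $\mathsf p$ and $g_0=g$ at that time. Put $\delta=g_0/a_K$ and $D=\widetilde B+s_1\theta$, and replace $\xi$ by $(g_0/g)\xi$. Then $\phi=\psi-s=\nabla\mathcal E(\xi/\delta)-s$ satisfies*
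$$
\begin{aligned}
\dot\xi_1&=D+\theta\phi_1+O(t^2+|tD|+|\xi|+\delta),\\
(\dot\xi_2,\dot D,\dot\theta)&=(-\mathsf A\phi_2,\ -\beta\phi_1,\ \alpha+\alpha'\phi_1)+O(|t|+|\xi|+\delta),
\end{aligned}\tag{5}
$$
*with one implied constant $L_0$ for the whole neighborhood.*

We regard $\theta(0)=0$ and the bounds on $\dot\theta$ as part of (5).

### 4.3 The outgoing zigzag and its phase

Put $\varphi_\pm=\pm\sqrt{1-|s_2|^2}-s_1$. The outgoing motion will be compared with the switched system
$$
\dot\xi_1=D+\theta\varphi_\pm,\qquad \dot D=-\beta\varphi_\pm,\qquad\dot\theta=\alpha+\alpha'\varphi_\pm\qquad(\pm\xi_1>0).\tag{6}
$$
Each excursion of $\xi_1$ is a parabola, with acceleration of magnitude $j_\pm=|\varphi_\pm|(\beta-\alpha-\alpha'\varphi_\pm)$ toward zero. If an excursion starts with data $(t,\theta)$ and speed $v$, the next one starts with
$$
t'=t+\frac{2v}{j_\pm},\qquad\theta'=\theta+\frac{2(\alpha+\alpha'\varphi_\pm)v}{j_\pm},\qquad v'=v+(\varphi_+-\varphi_-)\theta'.\tag{7}
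$$
All coefficients are positive near $\mathsf p_\circ$. Two consecutive excursions act on $(\theta,v)$ by a positive matrix of determinant one. Let $\mu=\mu(\mathsf p)>1$ be its Perron eigenvalue.

The Perron vector gives a solution of (6) whose crossings accumulate at $t=0$ and which satisfies $D(\mu t)=\mu D(t)$. Scale it to cross upward at $t=1$, and define the periodic function $\mathcal Z_{\mathsf p}$ by
$$
t\,\mathcal Z_{\mathsf p}(\log_\mu t)=-D(t)/\beta .
$$
The left side is piecewise linear, with slopes alternating between $\varphi_+$ and $\varphi_-$.

**Proposition 8 (Phase law).** *Given $\mathsf p_\circ$ and $L_0$, there are a neighborhood of $\mathsf p_\circ$ and constants $\kappa,t_*,L_1>0$ with the following property. Fix $0<t_b\le t_*$. Consider a sequence of solutions of (5) on intervals $[t_a,t_b]$, with parameters in this neighborhood, $\delta\to0$, and $t_a<0$ bounded away from zero. Suppose that at $t_a$ the ratio $\rho=D/|\theta|$ satisfies*
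$$
0<\rho\le\kappa^2,\qquad|\theta|\le\kappa^3\rho,\qquad|\phi_1-\rho|+|\phi_2|\le\kappa^3\rho.\tag{8}
$$

1. *Then $\xi=O(\delta)$ on $[t_a,-\delta^{1/4}]$.*
2. *Suppose also that $\mathsf p=\mathsf p_\infty+o(1/\log(1/\delta))$, and put $\mu=\mu(\mathsf p_\infty)$. There is a translate $\mathcal Z$ of $\mathcal Z_{\mathsf p_\infty}$ such that, uniformly on $(0,t_b]$,*
$$
\left|\int_0^t\phi_1-t\,\mathcal Z\!\left(\log_\mu\frac{t}{\sqrt{\delta\log(1/\delta)}}\right)\right|+\int_0^t|\phi_2|\le L_1t^{3/2}+o(1).
$$

The next two lemmas supply the hypotheses of this proposition.

**Lemma 9 (Onset of sliding).** *Suppose that for some task the point $W_\circ$ has $\xi=0$ and $A\succ0$, and that $\bar s=A^{-1}B$ satisfies $|\bar s|<1$. Fix $\kappa'>0$, and then a sufficiently small $\epsilon>0$. For tasks within $\epsilon$ and large $K$, a solution that comes within $\epsilon$ of $W_\circ$ satisfies $|\psi-\bar s|\le\kappa'$ at some moment in the following $\sqrt\epsilon$ time units.*

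**Lemma 10 (Convergence up to the loss of curvature).** *Let $W,W'$ solve (1) at depths $K,K+1$ on $[t_1,t_K]$, inside the neighborhood of Section 4.1. Put $\delta=a_K^{-1}$. Suppose that $t_K-t_1\le1$, that $W(t_1)-W'(t_1)=O(\delta)$, and that*
$$
A(W(t))\succeq c_1(t_K-t)I\qquad\text{for }t_1\le t\le t_K-\delta^{1/5}.
$$
*Then $W-W'=O(\delta^\gamma)$ on $[t_1,t_K]$ for some constant $\gamma>0$.*

## 5 An Exact Empirical Task

### 5.1 Six samples and two neurons

Take $m=2$ and $r=3$, and let $\mathsf T_0$ be the following task.

| Input | Weight of each sample | Label |
|---|---|---|
| $(1,1,\pm\frac12)$ | $1/2$ | $16/7$ |
| $(1,-1,0)$ | $3$ | $44/21$ |
| $(0,1,0)$ | $12$ | $20/21$ |
| $(1,0,\pm1)$ | $19/32$ | $181/133$ |

The six matrices $xx^\top$ are linearly independent, so $\mathcal L$ is positive definite. The moments $\mathsf m_{ijk}=\mathbb E\,x_1^ix_2^jx_3^k$ vanish for odd $k$, and
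$$
\mathsf m_{400}=\tfrac{83}{16},\quad \mathsf m_{310}=\mathsf m_{130}=-2,\quad \mathsf m_{220}=4,\quad \mathsf m_{040}=16,\quad \mathsf m_{202}=\tfrac{23}{16},\quad \mathsf m_{112}=\mathsf m_{022}=\tfrac14 .
$$
For $W_\circ=[\,I_2\ \ 0\,]$ and $M_\circ=W_\circ^\top W_\circ$,
$$
\mathcal L(M_\circ)=\begin{pmatrix}147/16&-4&0\\-4&20&0\\0&0&27/16\end{pmatrix},\qquad
C=\mathcal L(M_\circ)+\operatorname{diag}(1,0,\tfrac12).
$$
The eigenvalues of $C$ are approximately $21.4$, $8.8$, and $2.2$, and the last has eigenvector $e_3$.

For $t<1$, the residual $R(t^2M_\circ)=\operatorname{diag}(1,0,\frac12)+(1-t^2)\mathcal L(M_\circ)$ is block diagonal and positive definite. Hence the ray $tW_\circ$ solves the polar flow on $(0,1)$. At its end, $G(W_\circ)=2E_{11}$.

**Lemma 11.** *The point $W_\circ$ is a funnel point with $\alpha_\circ=1$, $\beta_\circ=3/2$, and $A_2^{-1}B_2=-1/4$.*

**Proof.** Here $V=E_{11}$, $Z_1=E_{23}$, and $Z_2=E_{22}$. Put $\bar x=W_\circ x$. The second and third derivatives of $f$ at $W_\circ$ are
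$$
\begin{aligned}
\mathcal H[Y,Y']&=4\,\mathbb E(\bar x\cdot Yx)(\bar x\cdot Y'x)-2\operatorname{tr}(YRY'^\top),\\
\mathcal T[Y,Y,Y']&=4\,\mathbb E\big[(\bar x\cdot Y'x)|Yx|^2+2(\bar x\cdot Yx)(Yx\cdot Y'x)\big].
\end{aligned}
$$
The moments give $\mathcal HZ_1=E_{13}$, so $A$ is diagonal and $A_1=B_1=0$. They also give $A_2=64$ and $B_2=-16$, so $\bar V=E_{11}-\frac14E_{22}$.

The matrix $\mathcal H\bar V$ has entries $-6$ in positions $(1,2)$ and $(2,1)$. Its $(2,2)$ entry and its third column vanish. Finally,
$$
\mathcal T[Z_1,Z_1,\bar V]=4\mathsf m_{202}-3\mathsf m_{022}=5,\qquad \mathcal T[Z_1,Z_1,Z_1]=\mathcal T[\bar V,\bar V,Z_1]=0 .
$$

We next differentiate the frames. With $\Gamma=\partial_YG=-\mathcal HY$, first-order perturbation of the singular vectors of $2E_{11}$ gives
$$
\begin{aligned}
\partial_YV&=\tfrac12(\Gamma_{21}E_{21}+\Gamma_{12}E_{12}+\Gamma_{13}E_{13}),\\
\partial_YZ_1&=-\tfrac12(\Gamma_{21}E_{13}+\Gamma_{13}E_{21}),\\
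\partial_YZ_2&=-\tfrac12(\Gamma_{21}E_{12}+\Gamma_{12}E_{21}),
\end{aligned}
$$
up to an infinitesimal rotation of the pair $(Z_1,Z_2)$.

Since $A$ stays diagonal, $A_1=\nabla^2f[Z_1,Z_1]$ and $-B_1=\nabla^2f[Z_1,V-\frac14Z_2]$ throughout a neighborhood. The rotation contributes nothing to their derivatives, because $\mathcal H[Z_1,Z_1]=\mathcal H[Z_1,Z_2]=\mathcal H[Z_2,\bar V]=0$. Therefore
$$
\begin{aligned}
\partial_YA_1&=\mathcal T[Z_1,Z_1,Y]-\Gamma_{21},\\
-\partial_YB_1&=\mathcal T[Z_1,\bar V,Y]+3\Gamma_{13}+\tfrac12\Gamma_{13}.
\end{aligned}
$$
For $Y=\bar V$ we have $(\Gamma_{21},\Gamma_{13})=(6,0)$, and the right sides are $-1$ and $0$. For $Y=Z_1$ we have $(\Gamma_{21},\Gamma_{13})=(0,-1)$, and they are $0$ and $3/2$. ∎

The third derivative cancels in $\alpha_\circ+\beta_\circ$. This sum is positive only because the singular vectors of the gradient rotate.

At $\mathsf p_\circ$ we have $\varphi_\pm=\pm\sqrt{15}/4$, and (7) acts on $(\theta,v/\varphi_+)$ by the matrix $\left(\begin{smallmatrix}1&4\\2&9\end{smallmatrix}\right)$. Thus
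$$
\mu(\mathsf p_\circ)=(5+2\sqrt6)^2,\qquad \frac{2\log\mu(\mathsf p_\circ)}{\log(3/2)}=22.6\ldots\tag{9}
$$
The second number is the asymptotic period in the depth.

### 5.2 Steering the entrance into the funnel

For small $\omega>0$, define $\mathsf T_\omega$ as follows. Add $\omega^3$, $\omega^3/2$, and $-96\omega^3/19$ to the third coordinates of the inputs in the second, third, and fourth rows of the table. Replace $C$ by $C-\frac12\omega^2E_{33}$.

The changes in the $(1,3)$ and $(2,3)$ entries of $\mathcal L(M_\circ)$ cancel. Hence $tW_\circ$ still solves the polar flow, and $G(W_\circ)=2E_{11}$. Now $\mathsf m_{031}=-\mathsf m_{211}=3\omega^3$. In the basis $(E_{23},E_{22})$,
$$
A=\begin{pmatrix}\omega^2+O(\omega^6)&12\omega^3\\12\omega^3&64\end{pmatrix},\qquad B=\begin{pmatrix}12\omega^3\\-16\end{pmatrix}.
$$
After diagonalization,
$$
A_1\sim\omega^2,\qquad B_1/A_1\sim15\omega\qquad(\omega\downarrow0).\tag{10}
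$$

For general $2\le m<r$, enlarge $\mathsf T_0$ and $\mathsf T_\omega$ in two ways.

- For $4\le j\le m+1$, add the input $e_j$ with weight one, put $C_{jj}=30+j$, and append the row $e_j^\top$ to $W_\circ$.
- Split the sample of weight $12$ into equally weighted copies, carrying all sign patterns $\pm1$ in the coordinates $l>m+1$. Put $C_{ll}=1/l$.

All new off-diagonal entries of $C$ are zero. The ray remains a polar solution. The new rows have nonzero gradient and do not interact with the first two. Each coordinate $l>m+1$ adds the positive diagonal entry $72-2/l$ to $A_2$ and a zero entry to $B_2$. The directions $\bar V$ and $Z_1$ preserve the sign symmetries of the new coordinates, so Lemma 11, (9), and (10) are unchanged.

**Proof (of Theorem 2).** Apply Lemma 7 and Proposition 8 at $(W_\circ,\mathsf T_0)$. Fix a small $\omega$. Apply Lemma 9 to $\mathsf T_\omega$ with $\kappa'=\omega^2$ and $\epsilon\le\omega^8$, and put $t_1=1-\epsilon/(2\sqrt m)$.

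*Reaching the funnel.* Choose the hidden frame so that $W_K(t_0)W_\circ^\top$ is positive definite. Then $W_K(t_0)$ is a smooth function of $M_K(t_0)$. Near the ray on $[t_0,t_1]$, the gradient has full row rank, so (1) is within $O(a_K^{-2})$ of a smooth vector field.

Lemma 5 and Gronwall's inequality now give a neighborhood of $\mathsf T_\omega$ on which, for large $K$,
$$
\|W_K(t)-tW_\circ\|\le\epsilon/2,\qquad W_K(t)-W_{K+1}(t)=O(a_K^{-1})\qquad(t_0\le t\le t_1).
$$
Adding finitely many inputs of small weight makes $\mathcal L$ positive definite. The regular tasks in this neighborhood therefore form a nonempty open set. Fix one of them.

At the moment supplied by Lemma 9, the factor is within $O(\omega^4)$ of $W_\circ$, and $\theta\sim-\omega^2$. Since $\dot\theta\ge1/2$, the function $\theta$ vanishes at a time $t_K=1+O(\omega^2)$. The frozen parameters are $\mathsf p_\circ+O(\omega^2)$. By (10), at the moment of entry,
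$$
\rho\sim15\omega,\qquad|\theta|/\rho\sim\omega/15,\qquad|\phi_1-\rho|+|\phi_2|=O(\omega^2).
$$
So (8) holds if $\omega$ was chosen small enough.

*Convergence before $t_K$.* Between $t_1$ and the entry, $A_1\sim\omega^2$. Afterward, part 1 of Proposition 8 gives $A_1=|\theta|+O(a_K^{-1})$. Lemma 10 therefore applies, and $W_K-W_{K+1}=O(a_K^{-\gamma})$ up to time $t_K$.

It follows that $\theta(W_{K+1}(t_K))=O(a_K^{-\gamma})$, and hence $t_{K+1}-t_K=O(a_K^{-\gamma})$. Summing over $K$ shows that $t_K$, $W_K(t_K)$, and the frozen parameters converge geometrically. Put $t_f=\lim t_K$.

The speed is at most $\sqrt m$. After decreasing $t_*$, the paths therefore stay near $W_\circ$ and keep full rank until $t_f+t_*$. This proves the first assertion.

*Oscillation after $t_K$.* Integrating (4), with its coefficients frozen at $t_K$, gives
$$
W_K(t_K+t)=W_K(t_K)+t(V+Zs)+Z\!\int_0^t\phi+O(t^2)+o(1).
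$$
Apply part 2 of Proposition 8. Since $\delta a_K$ has a positive limit, $-\log_\mu\sqrt{\delta\log(1/\delta)}$ differs from $\Theta_K$ by a convergent sequence. We absorb its limit into $\mathcal Z$.

Taking Gram matrices proves (2). The matrices $N_0$ and $N_1$ are the derivatives of $W^\top W$ along $V+Zs$ and $Z_1$. In particular,
$$
(N_0)_{23}=O(\omega^2),\qquad(N_1)_{23}=1+O(\omega^2).\tag{11}
$$

Finally, every tail of $\Theta_K$ is dense modulo one. If the coefficient of $K$ is irrational, late blocks of any fixed length approximate orbit segments of an irrational rotation. If it is rational, restrict $K$ to multiples of its denominator. The remaining logarithmic term is unbounded and has vanishing increments. Thus (2) gives accumulation points at distance at least $c_1t-O(t^{3/2})$. ∎

## 6 From the Phase to the Selected Endpoint

We prove Theorem 3 by adding a third neuron. It approaches a saddle of its own just after the funnel point, and the sign of the zigzag decides on which side it passes.

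### 6.1 The enlarged task

Fix a small $\tau>0$, and put $\omega=\tau$ and $t_d=1+\tau$. Then choose $\chi$ small in terms of $\tau$, and $\iota$ small in terms of $\chi$. The depth is taken large last.

Inputs lie in $\mathbb R^2\times\mathbb R^3$. Place the six inputs of $\mathsf T_\omega$ in the second factor, and add the following.

| Input | Weight of each sample |
|---|---|
| $((1,0),0)$ | $50/t_d^2$ |
| $(\pm(0,\sqrt\chi),e_j)$, $j=1,2,3$ | $\chi/2$ |
| $(\pm(1,2),e_2+e_3)$ | $\iota/2$ |
| $(\pm(1,-1),e_2-e_3)$ | $\iota$ |

Also add, with weights $\iota^2$, a fixed finite set of inputs that makes $\mathcal L$ positive definite and is invariant under the sign change of the first factor. Put
$$
C=\begin{pmatrix}50&8\iota\tau^2\\8\iota\tau^2&1\end{pmatrix}\oplus C_\omega ,
$$
where $C_\omega$ is the matrix of $\mathsf T_\omega$.

This task is regular and invariant under the sign change. One of its three leading eigenvectors lies in the first factor, and two lie in the second. By uniqueness in (L1), the selected factor can be taken block diagonal. We write it as $w\oplus W$, with $w\in\mathbb R^{1\times2}$, $W\in\mathbb R^{2\times3}$, and $w_1>0$ initially. In this section $M=W^\top W$ denotes the second block. The gradient-flow trajectory defining $M_1$ has the same form with $W=0$.

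For gradient flow and at every depth, $\dot w$ is a positive multiple of $wR$, where $R$ now denotes the first residual block. On bounded sets,
$$
\begin{aligned}
R_{11}&=50(1-w_1^2/t_d^2)+O(\iota),\\
R_{22}&=1-\chi^2\operatorname{tr}M-3\chi^3w_2^2+O(\iota),\\
R_{12}&=8\iota(\tau^2-M_{23})+O(\iota|w_2|+\iota^2).
\end{aligned}\tag{12}
$$

### 6.2 Reading the phase

Put $F(\sigma)=(t_d^2/\sigma^2-1)^{1/100}$, and define $\sigma_1<t_d$ by $F(\sigma_1)=\tau^3$. Use $\sigma=w_1\in(0,\sigma_1]$ as the independent variable, and put $h=w_2/(\iota w_1)$. The row enters along $v_1$, so $h(0+)=O(\tau^2)$.

While $h$ is bounded, (12) gives
$$
\frac{d(\sigma h)}{d\sigma}=\frac{h+8(\tau^2-M_{23})}{50(1-\sigma^2/t_d^2)}+O_\tau(\iota+\chi^2).
$$
The function $F$ is an integrating factor. With the positive measure $d\varpi=-\sigma F'(\sigma)\,d\sigma$,
$$
\sigma hF(\sigma)=8\int_0^\sigma(\tau^2-M_{23})\,d\varpi+O_\tau(\iota+\chi^2)\int_0^\sigma F .\tag{13}
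$$
Both integrals are $O_\tau(\sigma F(\sigma))$. A continuity argument therefore keeps $h=O_\tau(1)$ up to $\sigma_1$. On the selected path, Lemma 4 then gives $w_1=t+O_\tau(\iota^2+a_K^{-2})$.

On this interval the proof of Theorem 2 applies within the space of block-diagonal factors. Form $u,J,\xi,Z$ from the second block, and add the normalized gradient of $w$ to $V$. That gradient is bounded away from zero for $t_0\le w_1\le\sigma_1$. Hence (4) and the proofs of Lemmas 7, 9, and 10 are unchanged. The polar solution used for comparison is $(t,0)\oplus tW_\circ$, at $\chi=\iota=0$.

The constant $L_0$ can be chosen independently of $\tau$. Indeed, for fixed $\tau$, the functions $\xi,A,B$ and their derivatives along $V$ and $Z$ converge smoothly, as $\chi,\iota\to0$, to those of the second block alone. The function $g$ does involve $w$, but $\log g$ is Lipschitz uniformly in $\tau$.

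Consequently $M_{23}=O(\tau^2)$ for $\sigma\le1$. For $\sigma=1+\tau\ell\le\sigma_1$ and large $K$, equations (2) and (11) give
$$
M_{23}=\tau\,\ell\,\mathcal Z(\Theta_K'+\log_\mu\ell)+O(\tau^{3/2}),\qquad\Theta_K'=\Theta_K+\log_\mu\tau .
$$
The function $\ell\mapsto\ell\,\mathcal Z(\Theta_K'+\log_\mu\ell)$ is 1-Lipschitz, since $|\varphi_\pm|<1$.

The mass of $\varpi$ on $(0,1)$ is bounded above and below independently of $\tau$. Its mass on $(\sigma_1,t_d)$ is $O(\tau^3)$. On $(1,t_d)$ it equals
$$
(1+O(\tau))\,(2\tau)^{1/100}\cdot\tfrac1{100}(1-\ell)^{-99/100}\,d\ell .
$$
The last factor is a probability measure under which $1-\ell$ has mean $1/101$. At $\sigma=\sigma_1$, equation (13) therefore reads
$$
\frac{\tau^3w_2}{8\iota}=-\tau(2\tau)^{1/100}\big(\mathcal Z(\Theta_K')+\epsilon_K\big),\qquad|\epsilon_K|\le\tfrac1{101}+O(\tau^{1/2}).
$$
Thus, with $c_1$ independent of $\tau$,
$$
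\mp\mathcal Z(\Theta_K')\ge\tfrac1{50}\quad\Longrightarrow\quad\pm w_2\ge c_1\iota/\tau\quad\text{when }w_1=\sigma_1.\tag{14}
$$
For gradient flow $M_{23}=0$, and (13) gives $w_2\ge c_1\iota/\tau$.

### 6.3 Two trapping regions

All the paths stay in $\{f\le0\}$. For fixed $\chi$, this set of block-diagonal factors is bounded uniformly in small $\iota$. Its part with $|w_2|\le1$ is bounded by an absolute constant.

By (12), $w_1$ strictly increases where $w_1=1/2$. Likewise, $|w_2|$ strictly increases where $L_2\iota\le|w_2|\le1$, for an absolute constant $L_2$. For small $\tau$, a path satisfying the conclusion of (14) therefore converges to a stationary point in the corresponding region
$$
\Omega_\pm=\{f\le0,\ w_1\ge\tfrac12,\ \pm w_2\ge1\}.
$$

We first find these stationary points at $\iota=0$. They satisfy
$$
w_1=t_d,\qquad\chi^2w_2^2=\frac{1-\chi^2\operatorname{tr}M}{3\chi},\qquad
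W\big[C_\omega-\mathcal L_\omega(M)-\chi\operatorname{diag}(M)-\chi^2w_2^2I\big]=0 .
$$
The last equation implies $\langle M,\mathcal L_\omega(M)\rangle\le\langle C_\omega,M\rangle$, so $M=O(1)$. For small $\chi$, the middle equation then makes the bracket negative definite. Hence $W=0$ and $w=(t_d,\pm\bar w)$, where $\bar w=(3\chi^3)^{-1/2}$.

Both points are nondegenerate minima among block-diagonal factors. By compactness and the implicit function theorem, each $\Omega_\pm$ contains exactly one stationary point for small $\iota$. The one in $\Omega_+$ has predictor $M_1$, since gradient flow ends there. Let $M_2$ be the predictor of the other.

The derivative of $f$ with respect to $\iota$, at $\iota=0$ and $W=0$, is
$$
\tfrac12(w_1+2w_2)^4+(w_1-w_2)^4-16\tau^2w_1w_2 .
$$
Evaluating it at the two minima gives
$$
\Phi(M_1)-\Phi(M_2)=8\iota\,t_d\bar w(3\bar w^2-4\tau^2)+O_\chi(\iota^2)>0 .
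$$
Convexity of $\Phi$ and $M_1R(M_1)=0$ now give $\langle R(M_1),M_2\rangle>0$. So $R(M_1)$ has a positive eigenvalue.

### 6.4 Counting depths

At $\mathsf p_\circ$, the function $\mathcal Z$ has two zeros per period and changes sign under a shift by $1/2$. Its derivative is $(\varphi_\pm-\mathcal Z)\log\mu$, which exceeds $4.3$ in absolute value wherever $|\mathcal Z|\le1/50$. Each condition in (14) thus holds on an arc of length greater than $0.49$. This remains true for small $\tau$.

By (9), the increments of $\Theta_K'$ eventually lie between $1/23$ and $1/22$. Any 23 consecutive phases then divide the circle into gaps shorter than $1/22$. Since $0.49>10/22$, each arc contains at least ten of them. Together with (L3), this proves Theorem 3. ∎

## 7 Conclusion

The Newton–Schulz iteration converges to the polar factor, but the training paths it generates need not converge. In quadratic networks, convergence along full-rank paths holds for all regular tasks exactly when the width is at least the input dimension. Below that width, a few additional iterations can change the selected endpoint at arbitrarily large depth.

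The results concern cubic iterations in continuous time, without momentum, with the small-initialization limit taken first. Theorem 1 does not cover times after the limiting predictor loses rank. The task in Theorem 3 has a reflection symmetry and very weak couplings, and we give no estimate of the depth at which its alternation begins. Whether the oscillation is visible at practical depths and step sizes remains open.

## Appendix A. Foundations and Local Comparisons

**Proof (of Lemma 4).** The polynomial $p_1$ has a repelling fixed point at zero with multiplier $3/2$. By the Koenigs–Poincaré theorem (Milnor, 2006, §8), there is a unique entire function with $\Psi(0)=0$, $\Psi'(0)=1$, and $\Psi(3z/2)=p_1(\Psi(z))$. Uniqueness makes it real and odd.

The map $p_1$ is an increasing diffeomorphism of $(-1,1)$. The functional equation therefore extends the inequalities $\Psi'>0$ and $|\Psi|<1$ from a neighborhood of zero to $\mathbb R$. The limit at $+\infty$ is a positive fixed point of $p_1$, and so equals one.

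Iteration gives the formula for $p_K$, and hence $\Psi(z)=\lim p_K(z/a_K)$. Each $p_K$ is concave on $[0,1]$, so $\Psi$ is concave on $[0,\infty)$.

Since $1-p_1(s)\le\frac32(1-s)^2$, we have $1-\Psi(3z/2)\le\frac49(1-\Psi(z))$ for large $z$. This proves the decay estimate. Concavity gives $\Psi^{-1}(s)\ge s$, so $p_K(s)\ge\Psi(a_Ks)$. In particular $s(1-p_K(s))=O(a_K^{-1})$, and summing over singular values gives (3). ∎

**Proof (of Lemma 5).** Use the eigenbasis of the reference matrix $C=\operatorname{diag}(\Lambda_1,\Lambda_2)$, with $\Lambda_1$ of size $m$. Near $\operatorname{diag}(I,0)$, the rank-$m$ matrix $S=M/t^2$ has coordinates $y=(S_{11}-I,S_{12})$. In this neighborhood, Lemma 4 shows that $Q=W/t$ satisfies
$$
t\dot Q=\operatorname{polar}\big(Q[C-t^2\mathcal L(Q^\top Q)]\big)-Q+O(a_K^{-2}).
$$
Hence $t\dot y=\mathcal F(y,t^2,\mathsf T)+O(a_K^{-2})$, where $\mathcal F$ is smooth and vanishes at the reference point.

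To first order, the polar factor of $[I+Y_1,\,Y_2]C$ is $[I+\Omega,\,\Lambda_1^{-1}Y_2\Lambda_2]$ with $\Omega$ skew. The linearization of $\mathcal F$ is therefore
$$
(y_1,y_2)\mapsto(-y_1,\ \Lambda_1^{-1}y_2\Lambda_2-y_2).
$$
It is diagonal with negative entries. Thus a small ball about $y=0$ is forward invariant for small $t$, nearby tasks, and large $K$. Two solutions in this ball satisfy
$$
t\tfrac{d}{dt}|y-y'|\le-c_1|y-y'|+O(a_K^{-1}+\|\mathsf T-\mathsf T'\|).
$$

It remains to check that the selected paths start in the ball. Since $\|Q_KC\|\le\|C\|$, (L1) gives $q_l\ge\Psi(c_1a_Kq_l)$. Hence $\Psi(z)/z\le1/(c_1a_K)$ at $z=c_1a_Kq_l$. This forces $z\to\infty$, so $q_l\to1$. Integrating the differential inequality from $t=0$ proves the lemma. ∎

**Proof (of Lemma 7).** For a smooth function $F$, put $\widetilde F=F+\langle\partial_{Z_2}F,A_2^{-1}\xi_2\rangle$. By (4), the terms containing $\psi_2$ cancel in its derivative:
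$$
\tfrac{d}{dt}\widetilde F=\partial_{\bar V}F+\psi_1\partial_{Z_1}F+O(|\xi|+a_K^{-2}).
$$
Define $\theta$ and $\widetilde B$ by applying this construction to $-A_1$ and $B_1$. Up to the same error,
$$
\dot\theta=\alpha_0+\alpha_1\psi_1,\qquad\dot{\widetilde B}=\beta_0+\beta_1\psi_1 .
$$
The smooth coefficients $(\alpha_0,\alpha_1,\beta_0,\beta_1)$ equal $(\alpha_\circ,0,0,-\beta_\circ)$ at the funnel point. This gives the bounds on $\dot\theta$.

Because $\alpha_\circ\ne\beta_\circ$, the equation
$$
\beta_0+(\alpha_0+\beta_1)s_1+\alpha_1s_1^2=0
$$
has a smooth root $s_1$ that vanishes at the funnel point. Put
$$
\alpha=\alpha_0+\alpha_1s_1,\quad\alpha'=\alpha_1,\quad\beta=-\beta_1-\alpha_1s_1,\quad s_2=A_2^{-1}B_2,\quad\mathsf A=A_2 .
$$
The speed of $W$ is bounded, so freezing these coefficients costs $O(|t|)$. This gives the second line of (5).

For the first line, $B_1-A_1\psi_1=D+\theta\phi_1+O(|\xi|)$. The factor $g_0/g$ equals $1+O(|t|)$ and has bounded derivative. It therefore adds only $O(t^2+|tD|+|\xi|)$. ∎

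**Proof (of Lemma 9).** Put $\delta(t)=g/a_K$ and $\mathcal V=\delta\,\mathcal E(\xi/\delta)-\langle\bar s,\xi\rangle$. By Lemma 4, both $\mathcal E(\Xi)$ and $\langle\Xi,\nabla\mathcal E(\Xi)\rangle$ equal $|\Xi|+O(1)$. Thus $\mathcal V\ge-O(a_K^{-1})$, and initially $\mathcal V=O(\epsilon)$.

During the next $\sqrt\epsilon$ time units, (4) gives
$$
\dot{\mathcal V}=\langle\psi-\bar s,\dot\xi\rangle+O(a_K^{-1})\le-c_1|\psi-\bar s|^2+O(\sqrt\epsilon).
$$
If $|\psi-\bar s|>\kappa'$ throughout, then $\mathcal V$ falls by at least $c_1\kappa'^2\sqrt\epsilon-O(\epsilon)$. This is impossible for small $\epsilon$ and large $K$. ∎

**Proof (of Lemma 10).** Put $\Delta=W-W'$ and $\ell=t_K-t$. Evaluate $\nabla^2f$ and $\Pi=I-ZZ^*$ at $W$, and define
$$
\mathcal Q=\nabla^2f[\Delta,\Delta]+\frac N\ell\|\Pi\Delta\|^2 .
$$
For a large constant $N$, the hypothesis on $A$ and Young's inequality give
$$
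\mathcal Q\ge c_1\big(\ell\|\Delta\|^2+\ell^{-1}\|\Pi\Delta\|^2\big)\qquad(\ell\ge\delta^{1/5}).
$$

By (3), $\langle G-G',\dot\Delta\rangle\ge-O(\delta)$. Since $G-G'=-(\nabla^2f)\Delta+O(\|\Delta\|^2)$, it follows that
$$
\nabla^2f[\Delta,\dot\Delta]\le O(\|\Delta\|^2+\delta).
$$
By (4) and $\Pi Z=0$, we also have $\Pi\dot\Delta=O(\|\Delta\|+\delta)$. The time derivatives of $\nabla^2f$ and $\Pi$ are bounded. Therefore
$$
\dot{\mathcal Q}\le O\big(\|\Delta\|^2+\ell^{-2}\|\Pi\Delta\|^2+\delta\big)\le O(\mathcal Q/\ell+\delta).
$$
Gronwall's inequality gives $\|\Delta\|^2=O(\delta\ell^{-L})$ for some constant $L$. Take $\gamma=\min\{1/5,1/(L+2)\}$. Use this bound for $\ell\ge\delta^\gamma$, and the speed bound on the remaining interval. ∎

## Appendix B. The Passage Estimate

**Proof (of Proposition 8).** Put $\nu=\beta/\alpha-1$. Choose the parameter neighborhood so that $\nu$ stays in a compact subset of $(0,1)$ and the coefficients in (7) stay positive.

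*Step 0: coordinates in the layer.* Let $\Xi=\xi/\delta$. The Hessian of $\mathcal E$ has radial eigenvalue $\Psi'(|\Xi|)>0$ and tangential eigenvalues $\Psi(|\Xi|)/|\Xi|\ge\Psi'(|\Xi|)$. Also $\mathcal E(\Xi)=|\Xi|+O(1)$. For fixed $\Xi_1$, the map $\Xi_2\mapsto\psi_2$ is therefore a diffeomorphism onto the open unit ball.

Thus $\psi_1$ is a smooth function of $(\Xi_1,\psi_2)$. Its derivative in $\Xi_1$ is a Schur complement of the Hessian, and so is positive. The eigenvalue comparison bounds its derivative in $\psi_2$ by $|\Xi_2|/|\Xi_1|$. On $\{|\psi_2|\le(1+|s_2|)/2\}$, the latter derivative is therefore bounded for large $\Xi$, and compactness bounds it for the remaining $\Xi$.

Let $X$ be the difference between $\Xi_1$ and its value at $\psi=s$. Let $\varphi(X)$ be the value of $\phi_1$ when $\phi_2=0$. We have shown that, for all $\Xi$,
$$
\phi_1=\varphi(X)+O(|\phi_2|),\qquad\varphi(0)=0,\qquad\varphi'>0 .\tag{15}
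$$
Lemma 4 gives $\varphi(X)=\varphi_\pm+O(X^{-2})$ as $X\to\pm\infty$.

From now on, measure $\phi_2$ in the equivalent norm $\langle\phi_2,\mathsf A\phi_2\rangle^{1/2}$. Where $|X|\le1$ and $\phi_2$ is small, $\Xi$ is bounded. There the identity $\delta\dot\phi=\nabla^2\mathcal E(\Xi)\dot\xi$ and (5) give
$$
\delta\tfrac d{dt}|\phi_2|\le-c_1|\phi_2|+O(|t|+|D|+\delta).\tag{16}
$$

*Step 1: the incoming funnel.* For $t<0$, put $\zeta=\varphi(X)/\rho$. Consider the region
$$
0<\rho\le\kappa^2,\qquad|\theta|\le\kappa^3\rho,\qquad|\phi_2|\le\kappa^2\rho,\qquad|\zeta-1|\le\kappa .
$$
By (8), the solution starts in it. Inside it, for $t\le-\sqrt\delta$, equations (5), (15), and (16) give
$$
\begin{aligned}
\frac{d\log\rho}{d\log|\theta|}&=\nu+O\!\left(|\zeta-1|+\rho+\frac{|\phi_2|+|\theta|}\rho\right),\\
\delta\frac d{dt}\frac{|\phi_2|}\rho&\le-c_1\frac{|\phi_2|}\rho+O\!\left(\frac{|\theta|}\rho+\sqrt\delta\right),\\
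\frac\delta{|\theta|}\dot\zeta&=-\varphi'(X)(\zeta-1)+O\!\left(\frac{|\phi_2|+|\theta|}\rho+\frac\delta{t^2}\right).
\end{aligned}\tag{17}
$$
For small $\kappa$, the first right side lies in a compact subset of $(0,1)$. Hence both $\rho$ and $|\theta|/\rho$ decrease, at least as fast as a positive power of $|t|$.

For $t\le-\sqrt\delta/\kappa$, the errors in the last two lines are $O(\kappa^3)$ and $O(\kappa^2)$. Those lines therefore exclude an exit through the last two boundaries. The region is invariant up to $t=-\sqrt\delta/\kappa$, which proves part 1.

Now assume the hypothesis of part 2. At any fixed negative time, the last two lines of (17) relax at a rate of order $1/\delta$. Hence, for every $\kappa'\in(0,\kappa)$, there is $t'>0$ such that the error in the first line is $O(\kappa')$ on $[-t',-\sqrt\delta/\kappa']$ for all small $\delta$. By (8), $\rho(t_a)$ is bounded below. Integration gives
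$$
\rho_\delta:=\rho(-\sqrt\delta/\kappa)=\delta^{\nu/2+o(1)}.\tag{18}
$$

*Step 2: the inner scale.* Put $T=t/\sqrt\delta$, $Y=D/\sqrt\delta$, and $\vartheta=\theta/\sqrt\delta$. Since $\dot D$ is bounded, $D=O(|t|+\sqrt\delta)$.

Integrate (16) from $T=-2\log(1/\delta)$. It gives $\phi_2=O(\sqrt\delta\log(1/\delta))$ for $|T|\le\log(1/\delta)$, as long as $|X|\le1$. On this range, with primes denoting $d/dT$,
$$
(X',Y',\vartheta')=\big(Y+\vartheta\varphi(X),\ -\beta\varphi(X),\ \alpha+\alpha'\varphi(X)\big)+O\big(\sqrt\delta\log^2(1/\delta)\big).\tag{19}
$$
The error is $o(\rho_\delta)$, by (18) and $\nu<1$.

Let $\varkappa=\varphi'(0)$, and use the limiting parameters. By Gronwall's inequality, $(X,Y)/\rho_\delta$ has locally uniform subsequential limits on $\mathbb R$. They solve
$$
X'=Y+\alpha\varkappa TX,\qquad Y'=-\beta\varkappa X,\qquad Y(-1/\kappa)=\alpha/\kappa .
$$
Because $|\theta|/\rho$ decreases in Step 1, each limit is $O(T^2)$ as $T\to-\infty$. The Wronskian of this system is a multiple of $e^{\alpha\varkappa T^2/2}$, so two such solutions are proportional. The limit is therefore unique.

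We claim that the limit has $|X|>|Y|$ at arbitrarily large times. Otherwise $Y$ and $Y'$ grow at most exponentially in both directions, and
$$
-Y''+\alpha\varkappa TY'=\beta\varkappa Y .
$$
The operator on the left is symmetric for the weight $e^{-\alpha\varkappa T^2/2}$. The Hermite polynomials form a complete system of its eigenfunctions, with eigenvalues $j\alpha\varkappa$ for integers $j\ge0$. Since $1<\beta/\alpha<2$, integration by parts makes $Y$ orthogonal to all of them. Hence $Y=0$, a contradiction.

*Step 3: the delayed exit.* Fix a large $T_1$ at which the limit has $|X|>|Y|$. For small $\delta$, the actual solution satisfies the same inequality. Moreover, $X(T_1)$ has a fixed sign and size of order $\rho_\delta$.

While $\max\{|Y|,|X(T_1)|\}\le|X|\le1$, equation (19) gives
$$
(\log|X|)'=\vartheta\,\varphi(X)/X+O(1)\ge c_1T,\qquad|Y'|=O(|X|).
$$
These conditions therefore persist until $|X|=1$, which occurs at a time $T_0=O(\sqrt{\log(1/\delta)})$.

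For any small fixed $x_0>0$, the growth rate is $\alpha\varkappa T(1+O(x_0)+o(1))+O(1)$ while $|X|\le x_0$. The remaining growth takes a bounded time. Hence $\alpha\varkappa T_0^2/2\sim\log(1/\rho_\delta)$. By (18), the exit time is
$$
t_0=\sqrt\delta\,T_0\sim\sqrt{\frac\nu{\alpha\varkappa}\,\delta\log\frac1\delta}.\tag{20}
$$
At this time $\xi=O(\delta)$ and $D=O(\sqrt\delta)$. Integrating the equation for $\theta+\alpha'D/\beta$ gives $\theta\sim\alpha t_0$.

*Step 4: the remaining kernel directions.* Put $\mathcal V=\delta\,\mathcal E(\xi/\delta)-\langle s_2,\xi_2\rangle$. Then $\mathcal V\ge(1-|s_2|)|\xi|-O(\delta)$. For $t\ge0$,
$$
\dot{\mathcal V}=\psi_1\dot\xi_1+\langle\phi_2,\dot\xi_2\rangle\le-c_1|\phi_2|^2+O(t+\sqrt\delta+|\xi|).
$$
Since $\mathcal V(0)=O(\delta)$, Gronwall's inequality and Cauchy–Schwarz give
$$
|\xi(t)|+\int_0^t|\phi_2|^2=O(t^2),\qquad\int_0^t|\phi_2|=O(t^{3/2})\qquad(t\ge t_0).\tag{21}
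$$
By (15), we may now replace $\phi_1$ by $\varphi(X)$ in the integrated form of (5). Up to time $t$, the total errors are $O(t^{5/2})$ for $\xi_1$ and $O(t^{3/2})$ for $D$ and $\theta$.

*Step 5: one excursion.* Starting from $t_0$, we construct zeros $t_1<t_2<\cdots$ of $\xi_1$. Suppose excursion $n$ is on the positive side. The other case is symmetric. Put
$$
\theta_n=\theta(t_n),\qquad v_n=(D+\theta\varphi_+)(t_n),\qquad\epsilon_n=t_n^{1/2}+\sqrt\delta/t_n .
$$
Assume inductively that $v_n$ is comparable to $t_n$. For $n\ge1$, assume also that $(D+\theta\varphi_-)(t_n)\ge c_1t_n$.

For $n\ge1$ and $t-t_n$ up to a small multiple of $t_n$, we have $D+\theta\varphi(X)\ge c_1t_n$ whatever the value of $X$. For $n=0$, the same bound holds while $X\ge1/2$. This condition persists, because $X(t_0)=1$ and $t_0^{5/2}=o(\delta)$. In both cases, on this interval,
$$
\xi_1(t)\ge c_1t_n(t-t_n)-O(\epsilon_nt_n^2).
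$$

Thus $\xi_1$ exceeds $\epsilon_nt_n^2$ after a time $O(\epsilon_nt_n)$. Until it returns to that level, $\varphi(X)=\varphi_++O(\epsilon_n)$. Consequently $(D,\theta)$ follows (6) with error $O(\epsilon_nt_n)$, and $\xi_1$ follows the parabola of (6) with error $O(\epsilon_nt_n^2)$.

The return therefore occurs within $O(\epsilon_nt_n)$ of the end of the parabola. There $D+\theta\varphi(X)\le D+\theta\varphi_+\le-v_n/2$. So $\xi_1$ reaches zero after a further time $O(\epsilon_nt_n)$. Call this zero $t_{n+1}$.

We have proved (7) with relative errors $O(\epsilon_n)$, together with
$$
(D+\theta\varphi_+)(t_{n+1})=-v_n(1+O(\epsilon_n)).
$$
The recursion (7) maps every positive ratio $v/\theta$ into one fixed compact subset of $(0,\infty)$. For small $t_*$, this closes the induction with uniform constants.

*Step 6: summing the errors.* The times $t_n$ grow geometrically, so
$$
\sum_{j\le n}\epsilon_j=O(t_n^{1/2}+\sqrt\delta/t_0)=O(t_n^{1/2})+o(1).
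$$
All coefficients in (7) are positive, so relative errors accumulate only by multiplication. Hence $(t_n,\theta_n,v_n)$ agrees, up to relative error $O(t_n^{1/2})+o(1)$, with the solution of (6) that leaves $(\xi_1,D,\theta)=(0,0,\alpha t_0)$ at time $t_0$ on the side fixed in Step 3.

The second eigenvalue of the two-excursion matrix is $1/\mu$. The crossing data of that solution are therefore within $O(t_0)$ of those of the self-similar solution dilated by $\lambda t_0$, where $\lambda>0$ depends continuously on $\mathsf p$.

At a crossing, $D$ is a linear function of $(\theta_n,v_n)$. Between crossings, it is linear in time up to the errors of Step 5. Thus
$$
-D(t)/\beta=t\,\mathcal Z_{\mathsf p}\!\left(\log_{\mu(\mathsf p)}\frac t{\lambda t_0}\right)+O(t^{3/2})+o(1).
$$
Since $|\mathsf p-\mathsf p_\infty|\log(1/\delta)\to0$, we may replace $\mathsf p$ by $\mathsf p_\infty$. By (5), the left side equals $\int_0^t\phi_1+O(t^2)+o(1)$. Equations (20) and (21) now prove part 2 for $t\ge t_0$. For $t\le t_0$, all its terms are $O(t_0)=o(1)$. ∎
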